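# A Short Proof of the Majority Bias in Demographic Parity-based Fair Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity (DP) is a common requirement in fair classification, and it matters which group's predictions are changed to meet it. Lei, Gohari and Farnia (2024) showed that if one group has probability $\frac12+\delta$ and labels are deterministic, then an optimal classifier with DP violation at most $\epsilon$ is biased toward that group. In every group, its prediction distribution lies within total variation distance $(\frac12+\frac1{4\delta})\epsilon$ of the majority's label distribution. Their proof compares the optimum with a classifier built from optimal transport plans. In this work, we give a proof that consists of one relabeling step and one summation, and uses no auxiliary result. It yields the stronger bound $\epsilon/2$, which does not depend on $\delta$ and is best possible. The argument also covers random labels under the total variation loss, without the distributional assumption previously imposed in that setting.

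## 1 Introduction

Classifiers used in lending, hiring and criminal justice are often required to treat demographic groups alike. One way to state this requirement is *demographic parity (DP)*: the prediction $\widehat Y$ should have nearly the same distribution for every value of a sensitive attribute $S$. When the true label distributions differ between groups, DP forces errors, and it does not specify which group should bear them.

Lei, Gohari and Farnia [5] showed that error minimization settles this question in favor of a majority group. Their main theorem states that an optimal classifier gives every group approximately the label distribution of the majority. The proof is a global comparison with four components:

1. The coupling inequality bounds the risk of every feasible classifier from below.
2. An optimal coupling in each group produces an exactly fair competitor, whose risk gives an upper bound.
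3. A stability estimate for weighted medians in total variation distance converts these two bounds into a bound on the overall prediction distribution.
4. A further triangle inequality transfers that bound to each group.

The third component divides by the majority's margin $\delta$, so the guarantee deteriorates as $\delta\to0$.

In this work, we replace the comparison by an observation about a single label. *An optimal classifier cannot predict a label, in all groups at once, more often than that label occurs in the majority.* If it did, we could withdraw the label from the same small fraction of every group, choosing only mistakes within the majority. The DP violation would stay the same and the risk would fall. Summing this observation over the labels proves the theorem. No coupling, estimate of the optimal risk, or median estimate is needed, and only the sign of $\delta$ matters.

Our contributions are:

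- An elementary proof of the main theorem of [5], for any number of groups and labels,
- An improvement of its constant from $\frac12+\frac1{4\delta}$ to the optimal value $\frac12$,
- An extension to random labels that needs no assumption on the features.

## 2 Related Works

**Majority Bias under Demographic Parity.** The closest work is [5], whose formulation we adopt. We know of no other proof of its main theorem in full generality. For two groups and binary labels, the fact that parity is cheapest to obtain at the expense of the smaller group already appears in the trade-off results of Kamiran and Calders [4] and Zhao and Gordon [10]. The general principle that a majority outweighs all other groups combined is familiar from Witzgall's majority theorem in location theory [8]. It underlies both the proof in [5] and ours.

**Barycenter Characterizations.** Zhao and Gordon [10] relate the error of fair classifiers to a total variation barycenter problem. Xian, Yin and Zhao [9] characterize the minimum error under approximate DP, with many groups and labels, by a relaxed Wasserstein barycenter problem. They measure DP violation by a pairwise maximum, and their construction uses optimal transport. We do not use these characterizations.

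**Exchange Arguments and Overlap Measures.** Improving a decision rule while holding its fairness statistics fixed is an established technique. Corbett-Davies et al. [2] use it to show that threshold rules are optimal, and Lipton et al. [6] study the cost of flipping predictions under parity constraints. Our relabeling step is an argument of this kind. We apply it to the pointwise minimum of the groups' prediction distributions. The total mass of such a minimum is the classical Doeblin coefficient; see Makur and Singh [7] for its relation to total variation. What we add is that, at an optimum, this minimum lies below the majority's label distribution, and that this fact alone gives the sharp bound.

## 3 Preliminaries

### 3.1 Fair Supervised Learning

Let $(\mathbf X,Y,S)$ consist of a feature vector, a label in $\mathcal Y$ and a sensitive attribute in $\mathcal S$. The sets $\mathcal Y$ and $\mathcal S$ are finite or countable, and every group $s\in\mathcal S$ has positive probability. A *randomized classifier* is a conditional distribution $Q(\cdot\mid\mathbf x,s)$ on $\mathcal Y$. Its prediction $\widehat Y$ is drawn from $Q(\cdot\mid \mathbf X,S)$ using independent randomness.

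We assume throughout that there is a majority group $s_{\max}$, meaning that
$$P(S=s_{\max})=\tfrac12+\delta\qquad\text{for some }\delta>0 .$$

### 3.2 Fairness Criteria

A classifier satisfies DP if $\widehat Y$ and $S$ are independent; see, e.g., [3]. Following [1, 5], we measure its violation by the *difference of demographic parity*,
$$\mathrm{DDP}(\widehat Y,S)=\sum_{s\in\mathcal S}\sum_{y\in\mathcal Y}\bigl|P(\widehat Y=y\mid S=s)-P(\widehat Y=y)\bigr| .$$

With $z_+=\max\{z,0\}$, the total variation distance between distributions $\mu,\nu$ on $\mathcal Y$ is
$$\mathrm{TV}(\mu,\nu)=\frac12\sum_y|\mu(y)-\nu(y)|=\sum_y\bigl(\mu(y)-\nu(y)\bigr)_+ . \tag{1}$$
The two expressions agree because the differences $\mu(y)-\nu(y)$ sum to zero.

## 4 Sharp Inductive Bias of DP-based Fair Supervised Learning

Given a tolerance $\epsilon\ge0$, the learner solves the following problem over all randomized classifiers:
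$$\min\; P(\widehat Y\ne Y)\qquad\text{subject to}\qquad \mathrm{DDP}(\widehat Y,S)\le\epsilon . \tag{2}$$

**Theorem 1.** *Suppose that $Y=h(\mathbf X,S)$ for a deterministic function $h$, and that $P(S=s_{\max})=\frac12+\delta$ with $\delta>0$. Then every optimal solution of (2) satisfies*
$$\forall s\in\mathcal S:\qquad \mathrm{TV}\bigl(P_{\widehat Y\mid S=s},\,P_{Y\mid S=s_{\max}}\bigr)\;\le\;\frac12\,\mathrm{DDP}(\widehat Y,S)\;\le\;\frac\epsilon2 . \tag{3}$$

*Proof.* See Appendix A.1.1. ∎

Since $\frac12<\frac12+\frac1{4\delta}$, the main theorem of [5] follows at once.

**Corollary 1** ([5, Theorem 1 and Corollary 1]). *Under the same hypotheses,*
$$\forall s\in\mathcal S:\qquad \mathrm{TV}\bigl(P_{\widehat Y\mid S=s},\,P_{Y\mid S=s_{\max}}\bigr)\le\Bigl(\frac12+\frac1{4\delta}\Bigr)\epsilon .$$
*In particular, if $\epsilon=0$ then $P_{\widehat Y\mid S=s}=P_{Y\mid S=s_{\max}}$ for every $s$.*

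Theorem 1 shows that a narrow majority gives the same guarantee as an overwhelming one. For a group holding 51% of the population, the constant in Corollary 1 is $25.5$, whereas the constant in Theorem 1 is $0.5$. The latter cannot be lowered.

**Proposition 1.** *For every $\delta\in(0,\frac12)$ and $\epsilon\in[0,2]$, there is an instance of Theorem 1 with two groups and two labels in which both inequalities in (3) are equalities for the minority group.*

*Proof.* See Appendix A.1.2. ∎

### 4.1 Extending the Result to Random Labels

When $(\mathbf X,S)$ does not determine $Y$, write $\eta(y\mid\mathbf x,s)=P(Y=y\mid\mathbf X=\mathbf x,S=s)$. For this case, [5] replaces the 0/1 loss by the total variation loss:
$$\min_Q\;\mathbb E\Bigl[\mathrm{TV}\bigl(Q(\cdot\mid\mathbf X,S),\,\eta(\cdot\mid\mathbf X,S)\bigr)\Bigr]\qquad\text{subject to}\qquad\mathrm{DDP}(\widehat Y,S)\le\epsilon . \tag{4}$$
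Theorem 3 of [5] obtains the bound of Corollary 1 for (4), provided that the ratio $P(\mathbf x\mid y,s)/P(\mathbf x\mid s)$ does not depend on $s$. That assumption is used to build the exactly fair competitor. Our argument has no such competitor and does not need it.

**Theorem 2.** *For any distribution of $(\mathbf X,Y,S)$ with $P(S=s_{\max})>\frac12$, every optimal solution of (4) over all randomized classifiers satisfies (3).*

*Proof.* See Appendix A.1.3. ∎

## 5 Conclusion

We derived the majority bias of DDP-constrained classification from one invariance: moving the same probability mass between two labels in every group leaves DDP unchanged. This gives a short proof, the optimal constant, and an extension to random labels. It would be interesting to find the optimal constants for dependence measures that lack this invariance, such as mutual information.

## Limitations and Broader Impact

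Like the theorem they strengthen, our results concern population optima over all randomized classifiers with access to $S$. They do not address restricted model classes or finite samples. We treat the DDP constraint only, and do not reprove the companion results of [5] for other dependence measures.

In Theorem 2, the total variation loss cannot be replaced by the 0/1 loss. If $Y\sim\mathrm{Bernoulli}(1/3)$ is independent of $(\mathbf X,S)$, then the constant prediction $0$ is exactly fair and has minimum error, yet its distribution is at distance $1/3$ from that of $Y$.

Finally, the results describe an effect of enforcing DP. They do not decide whether DP is appropriate in a given application.

## A Appendix

### A.1 Proofs

For an optimal prediction $\widehat Y$, we write
$$p=P_{Y\mid S=s_{\max}},\qquad q_s=P_{\widehat Y\mid S=s},\qquad q=P_{\widehat Y},\qquad m(y)=\inf_{s\in\mathcal S}q_s(y).$$

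#### A.1.1 Proof of Theorem 1

**Relabeling.** We claim that $m(y)\le p(y)$ for every label $y$. Suppose instead that $m(a)>p(a)$. Then the majority receives the prediction $a$ more often than it has the label $a$, so there is a label $b\neq a$ with $P(\widehat Y=a,\,Y=b\mid S=s_{\max})>0$. Put
$$E_{s_{\max}}=\{\widehat Y=a,\;Y=b\},\qquad E_s=\{\widehat Y=a\}\quad(s\ne s_{\max}).$$
The number $t=\inf_s P(E_s\mid S=s)$ is positive, by the choice of $b$ and because $m(a)>0$.

Whenever $S=s$ and $E_s$ occurs, change the prediction from $a$ to $b$ with probability $t/P(E_s\mid S=s)$. Since $Y=h(\mathbf X,S)$, the new rule is a randomized classifier. It moves mass exactly $t$ from $a$ to $b$ in each $q_s$, and hence also in their mixture $q$. Every difference $q_s-q$ is therefore unchanged, and so is DDP.

Each change in the majority removes an error, and each change elsewhere creates at most one. The risk thus falls by at least $(\frac12+\delta)t-(\frac12-\delta)t>0$. This contradicts optimality and proves the claim.

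**Summation.** For every group $s$,
$$
\begin{aligned}
\mathrm{TV}(q_s,p)&\le\sum_y\bigl(q_s(y)-m(y)\bigr) &&\text{by (1), since } m\le p\text{ and } m\le q_s,\\
&=\sum_y\bigl(q(y)-m(y)\bigr) &&\text{since } q_s\text{ and } q\text{ both sum to }1,\\
&\le\sum_y\sum_{r\in\mathcal S}\bigl(q(y)-q_r(y)\bigr)_+ &&\text{since } q(y)-m(y)=\sup_r\bigl(q(y)-q_r(y)\bigr),\\
&=\tfrac12\,\mathrm{DDP}(\widehat Y,S)\;\le\;\tfrac\epsilon2 &&\text{by (1) and feasibility.}
\end{aligned}
$$
∎

#### A.1.2 Proof of Proposition 1

Let $S\in\{0,1\}$ with $P(S=0)=\frac12+\delta$, let $\mathbf X$ be constant, and let $Y=S$. A classifier is then an arbitrary pair of numbers $u=P(\widehat Y=1\mid S=0)$ and $v=P(\widehat Y=1\mid S=1)$ in $[0,1]$. Since $P(\widehat Y=1)$ lies between $u$ and $v$, we have $\mathrm{DDP}(\widehat Y,S)=2|v-u|$. The risk is
$$\bigl(\tfrac12+\delta\bigr)u+\bigl(\tfrac12-\delta\bigr)(1-v)=2\delta u+\bigl(\tfrac12-\delta\bigr)\bigl(1-(v-u)\bigr).$$
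Subject to $|v-u|\le\epsilon/2$, its unique minimizer is $u=0$, $v=\epsilon/2$. At this point DDP equals $\epsilon$. As $p$ is the point mass at $0$, we get $\mathrm{TV}(q_1,p)=v=\epsilon/2$. ∎

#### A.1.3 Proof of Theorem 2

The summation in A.1.1 uses only feasibility and $m\le p$, so it suffices to prove $m\le p$. Let $Q$ be optimal and suppose that $m(a)>p(a)$.

Because $q_{s_{\max}}(a)>p(a)$, we have $Q(a\mid\mathbf x,s_{\max})>\eta(a\mid\mathbf x,s_{\max})$ on a set of $\mathbf x$ of positive probability given $S=s_{\max}$. At each such $\mathbf x$, some other label satisfies the reverse strict inequality. Since $\mathcal Y$ is countable, a single label $b\neq a$ does so on a subset of positive probability. Define
$$
g(\mathbf x,s)=
\begin{cases}
\min\Bigl\{\bigl(Q(a\mid\mathbf x,s)-\eta(a\mid\mathbf x,s)\bigr)_+,\ \bigl(\eta(b\mid\mathbf x,s)-Q(b\mid\mathbf x,s)\bigr)_+\Bigr\}, & s=s_{\max},\\[2pt]
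Q(a\mid\mathbf x,s), & s\ne s_{\max},
\end{cases}
$$
and let $G_s=\mathbb E[g(\mathbf X,S)\mid S=s]$. We have $G_{s_{\max}}>0$ by the choice of $b$, and $G_s\ge m(a)>0$ for all other groups. Hence $t=\inf_sG_s$ is positive.

In each distribution $Q(\cdot\mid\mathbf x,s)$, move mass $\theta(\mathbf x,s)=t\,g(\mathbf x,s)/G_s$ from $a$ to $b$. The result is a randomized classifier, because $0\le\theta(\mathbf x,s)\le g(\mathbf x,s)\le Q(a\mid\mathbf x,s)$. The average mass moved is $t$ in every group, so DDP is unchanged as in A.1.1.

For $s=s_{\max}$, the quantity $|Q(y\mid\mathbf x,s)-\eta(y\mid\mathbf x,s)|$ falls by exactly $\theta(\mathbf x,s)$ at both $y=a$ and $y=b$, since $\theta\le g$. The loss at $(\mathbf x,s)$ therefore falls by $\theta(\mathbf x,s)$. For any other $s$, each of these two quantities rises by at most $\theta(\mathbf x,s)$, and so does the loss. The objective in (4) thus falls by at least $(\frac12+\delta)t-(\frac12-\delta)t>0$, which contradicts optimality. ∎
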